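\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\title{A Short Convergence Proof for\\ Decentralized Stochastic Gradient Descent Ascent}
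\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao's decentralized stochastic gradient descent ascent method (DSGDA) solves finite-sum nonconvex-strongly-concave minimax problems without computing full gradients. Its convergence proof uses eleven lemmas and a potential function with ten terms. We give a proof with three short lemmas and no auxiliary potential function. We weight the dual gradient by the condition number and measure every error in one norm taken over the whole run, so that most estimates become triangle inequalities. The proof keeps the original step sizes and gives the original bound with the same or smaller constants. The original statement omits two hypotheses that its proof uses. We weaken both, and we show by examples that neither can be dropped.
\end{abstract}

\section{Introduction}
We study the minimax problem
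\begin{equation}\label{loss}
\min_{\bx\in\mathbb{R}^d}\max_{\by\in\mathbb{R}^{d'}} F(\bx,\by)\triangleq\frac1K\sum_{k=1}^K f^{(k)}(\bx,\by),
\qquad f^{(k)}\triangleq\frac1n\sum_{i=1}^n f_i^{(k)} .
\end{equation}
Each of $K$ workers holds $n$ loss functions and communicates only with its neighbors in a network. The local objectives $f^{(k)}$ are strongly concave in $\by$ and may be nonconvex in $\bx$. Robust learning and AUC maximization lead to problems of this form.

Gao \cite{gao} introduced DSGDA for Eq.~(\ref{loss}). The main theorem of that paper gives communication complexity $O(\frac{\kappa^3}{(1-\lambda)^2\epsilon^2})$ and sample complexity $O(\frac{\sqrt n\kappa^3}{(1-\lambda)^2\epsilon^2})$ per worker, where $\kappa$ is the condition number and $1-\lambda$ is the spectral gap. The proof adds nine weighted errors to the objective, and then tunes the weights against eleven coupled inequalities so that the sum decreases in every iteration.

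The theorem concerns only a sum over iterations, so a decrease in every iteration is more than it needs. We bound such sums directly. The network average performs ordinary gradient descent ascent with inexact gradients, and the accumulated gradient error is controlled by the steps of the average itself. Our contributions are as follows.
\begin{itemize}
\item We give a short proof of \cite[Theorem~1]{gao}, with its step sizes and explicit constants. No result of \cite{gao} is used. Table~\ref{table} compares the arguments.
\item The proof in \cite{gao} takes the batch size to be $\sqrt n$, and it takes all local gradients to be equal at the starting point. Neither condition appears in the statement, which is false if either is simply omitted (Section~\ref{sec:examples}). Our theorem contains that setting, and it also covers other batch sizes and heterogeneous data.
\item As a by-product, a few more lines reduce $\kappa^3$ to $\kappa^2$ in both complexities.
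\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\toprule
Analysis & Algorithm & Potential function & Mixing per update\\
\midrule
Gao \cite{gao} & DSGDA & ten terms & one step\\
Chen, Ye and Luo \cite{dream} & DREAM & six terms & several accelerated steps\\
This paper & DSGDA & the primal objective alone & one step\\
\bottomrule
\end{tabular}
\caption{The original analysis, the simplest related analysis known to us, and ours.}
\label{table}
\end{table}

\section{Related Work}

\subsection{Minimax Optimization}
Lin, Jin and Jordan \cite{lin} analyzed two-timescale gradient descent ascent by following the distance from $\by$ to the best response. We follow the same quantity, and we use the descent inequality in the form familiar from PAGE \cite{page}. Yang, Kiyavash and He \cite{yang} measured the dual error by a gap in function values, which we borrow for Corollary~\ref{cor:kappa} only.

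The gradient estimator of DSGDA is ZeroSARAH, due to Li, Hanzely and Richt\'arik \cite{zerosarah}. The two one-step estimates in our Lemma~\ref{lem:estimator} are versions of theirs. Bounding the accumulated error of an estimator by the accumulated squared steps is also a known principle; see \cite{driggs}.

\subsection{Decentralized Optimization}
Variance reduction for decentralized minimax problems was studied in \cite{xian,zhang} before DSGDA, and further methods appear in \cite{dream,vrlm,dama}. The methods of \cite{dream,vrlm} already have a $\kappa^2$ dependence. The closest simplification known to us is the analysis of DREAM \cite{dream}. It stacks $\bx$ and $\by$ into one variable, as we do, and builds a potential function on the gap of \cite{yang}. It does not give the theorem of \cite{gao}: DREAM uses occasional full gradients and repeated mixing, and converting the squared distance to the gap and back costs a factor $\kappa$.

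Norms taken over time were applied to deterministic gradient tracking by Xu, Zhu, Soh and Xie \cite{xu}, and in the small-gain analysis of Nedi\'c, Olshevsky and Shi \cite{diging}. Xin, Khan and Kar \cite{xin} bounded accumulated errors for variance-reduced nonconvex minimization. Our strategy and the elementary Lemma~\ref{lem:filter} come from this line of work. What we add is the weighting and the reductions of Section~\ref{sec:sketch}, which carry the strategy through for DSGDA without loss in the constants.

\section{The Decentralized Stochastic Gradient Descent Ascent Method}

\subsection{Problem Setup}
Communication is described by a matrix $W=[w_{kj}]\in\mathbb{R}^{K\times K}$.
\begin{assumption}\label{as:graph}
$W$ is nonnegative, symmetric and doubly stochastic, and $\lambda\triangleq\|W-\frac1K\mathbf{1}\mathbf{1}^T\|_2<1$.
\end{assumption}
Thus $\lambda$ is the second largest modulus of an eigenvalue of $W$. For a family $\bc=(\bc^{(k)})_{k=1}^K$ we write
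\[
(W\bc)^{(k)}=\sum_j w_{kj}\bc^{(j)},\qquad \bar\bc=\frac1K\sum_k\bc^{(k)},\qquad \tilde\bc^{(k)}=\bc^{(k)}-\bar\bc .
\]
We abbreviate $(\bx,\by)$ to $\bz$.

\subsection{Method}
We recall \cite[Algorithm~1]{gao}. All workers start from a given point, $\bz_{-1}^{(k)}=\bz_0^{(k)}=\bz_0$, and all other variables are zero at time $-1$. In iteration $t\ge0$, worker $k$ draws a uniformly random subset $\mathcal S_t\subseteq\{1,\dots,n\}$ of size $s_t$, independently of all earlier iterations. No independence between workers is needed. The worker forms
\begin{equation}\label{eq:v}
\begin{aligned}
\bv_t^{(k)}={}&(1-\rho_t)\bv_{t-1}^{(k)}+\frac1{s_t}\sum_{i\in\mathcal S_t}\big(\nabla_\bx f_i^{(k)}(\bz_t^{(k)})-\nabla_\bx f_i^{(k)}(\bz_{t-1}^{(k)})\big)\\
&+\rho_t\Big(\frac1{s_t}\sum_{i\in\mathcal S_t}\big(\nabla_\bx f_i^{(k)}(\bz_{t-1}^{(k)})-\bg_{i,t-1}^{(k)}\big)+\frac1n\sum_{i=1}^n\bg_{i,t-1}^{(k)}\Big).
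\end{aligned}
\end{equation}
It stores $\bg_{i,t}^{(k)}=\nabla_\bx f_i^{(k)}(\bz_t^{(k)})$ for $i\in\mathcal S_t$, and keeps $\bg_{i,t}^{(k)}=\bg_{i,t-1}^{(k)}$ for the other $i$. The same rules with $\nabla_\by$ define an estimator $\bu_t^{(k)}$ and stored gradients $\bh_{i,t}^{(k)}$. The workers then update
\begin{equation}\label{eq:update}
\begin{aligned}
\ba_t&=W\ba_{t-1}+\bv_t-\bv_{t-1}, &\qquad \bx_{t+1}&=\bx_t+\eta\,(W\bx_t-\bx_t-\gamma_1\ba_t),\\
\bb_t&=W\bb_{t-1}+\bu_t-\bu_{t-1}, & \by_{t+1}&=\by_t+\eta\,(W\by_t-\by_t+\gamma_2\bb_t).
\end{aligned}
\end{equation}
Since $W$ preserves averages, $\bar\ba_t=\bar\bv_t$ and $\bar\bb_t=\bar\bu_t$. Hence
\begin{equation}\label{eq:average}
\bar\bx_{t+1}=\bar\bx_t-\alpha\bar\bv_t,\qquad \bar\by_{t+1}=\bar\by_t+\beta\bar\bu_t,\qquad\text{where }\alpha\triangleq\eta\gamma_1,\quad\beta\triangleq\eta\gamma_2 .
\end{equation}

\section{Theoretical Analysis}

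\subsection{Convergence Rate}
The assumptions on the losses are those of \cite{gao}.
\begin{assumption}\label{as:smooth}
Every gradient $\nabla f_i^{(k)}$ is $L$-Lipschitz in $\bz$.
\end{assumption}
\begin{assumption}\label{as:concave}
Every $f^{(k)}(\bx,\cdot)$ is $\mu$-strongly concave.
\end{assumption}
Let $\kappa=L/\mu\ge1$, $\by^*(\bx)=\arg\max_\by F(\bx,\by)$ and $\Phi(\bx)=F(\bx,\by^*(\bx))$, and suppose that $\Phi_*=\inf\Phi$ is finite. The initialization enters the bound through
\begin{gather*}
\theta=\frac{n-s_0}{s_0s_1},\qquad
M_x=\frac1{Kn}\sum_{k,i}\|\nabla_\bx f_i^{(k)}(\bz_0)\|^2,\qquad
M_y=\frac1{Kn}\sum_{k,i}\|\nabla_\by f_i^{(k)}(\bz_0)\|^2,\\
\sigma^2=\theta\,(M_x+\kappa^2M_y),\qquad
\zeta^2=\frac1K\sum_k\Big(\|\nabla_\bx (f^{(k)}-F)(\bz_0)\|^2+\kappa^2\|\nabla_\by (f^{(k)}-F)(\bz_0)\|^2\Big).
\end{gather*}
A variance is at most the second moment, so $\zeta^2\le M_x+\kappa^2M_y$. The quantity to be bounded is
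\[
\mathcal R_T=\frac1T\sum_{t=0}^{T-1}\E\big[\|\nabla\Phi(\bar\bx_t)\|^2+L^2\|\bar\by_t-\by^*(\bar\bx_t)\|^2\big].
\]

\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{as:graph}--\ref{as:concave} hold. Let $s_0,s_1\in\{1,\dots,n\}$ and $\rho_0=1$, and let $s_t=s_1$ and $\rho_t=\frac{s_1}{2n}$ for $t>0$. If the positive step sizes satisfy
\begin{equation}\label{eq:steps}
\gamma_1\le\frac{\gamma_2}{15\kappa^2},\qquad
\gamma_2\le\min\Big\{\frac{(1-\lambda)^2}{760L},\frac1{624\kappa L}\Big\},\qquad
\eta\le\min\Big\{1,\frac{s_1}{\sqrt n}\Big\},
\end{equation}
then for every $T\ge1$,
\begin{equation}\label{eq:main}
\mathcal R_T\le\frac{2(\Phi(\bx_0)-\Phi_*)}{\gamma_1\eta T}+\frac{12L^2\|\by_0-\by^*(\bx_0)\|^2}{\gamma_2\eta\mu T}+\frac{25\sigma^2}{T}+\frac{\zeta^2}{50T}.
\end{equation}
In particular, if $\zeta=0$ or $\theta\ge1/250$, then the inequality of \cite[Theorem~1]{gao} holds:
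\begin{equation}\label{eq:gao}
\mathcal R_T\le\frac{2(\Phi(\bx_0)-\Phi_*)}{\gamma_1\eta T}+\frac{12L^2\|\by_0-\by^*(\bx_0)\|^2}{\gamma_2\eta\mu T}+\frac{30\,\theta M_x}{T}+\frac{556\,\kappa^2\theta M_y}{T}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:complexity}
Take $s_0=s_1=\lceil\sqrt n\rceil$, a constant $\eta\in(0,1]$, and the largest $\gamma_1,\gamma_2$ allowed by Eq.~(\ref{eq:steps}). Then $\mathcal R_T\le\epsilon^2$ after $T=O(\frac{\kappa^3}{(1-\lambda)^2\epsilon^2})$ communication rounds and $O(\sqrt n\,T)$ samples per worker. As in \cite{gao}, the notation hides $L$, the two initial gaps, $M_x$ and $M_y$.
\end{corollary}

\begin{corollary}\label{cor:kappa}
Without the condition $\gamma_2\le\frac1{624\kappa L}$, Eq.~(\ref{eq:main}) holds with its second term multiplied by $(1+10\gamma_2L\sqrt\kappa)^2$. The choice $\gamma_2=\frac{(1-\lambda)^2}{760L}$, $\gamma_1=\frac{\gamma_2}{15\kappa^2}$ therefore replaces $\kappa^3$ by $\kappa^2$ in Corollary~\ref{cor:complexity}.
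\end{corollary}

\begin{remark}
The proof in \cite{gao} sets $s_1=\sqrt n$ when it fixes the weights, and it uses $\zeta=0$ when it bounds the initial tracking error. For $s_1\ge\sqrt n$, all step sizes allowed there satisfy Eq.~(\ref{eq:steps}). Theorem~\ref{thm} therefore contains the whole setting of that proof, for every $s_0$.
\end{remark}

\begin{remark}
The choice $s_0=s_1=\sqrt n\ge2$ recommended in \cite{gao} has $\theta\ge1/2$. For this choice Eq.~(\ref{eq:gao}) holds exactly as printed, however heterogeneous the data are.
\end{remark}

\subsection{Proof Sketch}\label{sec:sketch}
The complete proof is in Appendix~\ref{app}. It rests on three observations.

First, both blocks can be treated at once through the weighted gradient $(\nabla_\bx f,\kappa\nabla_\by f)$. The weight multiplies the Lipschitz constant by $\kappa$ and divides the step size by $\kappa$, so their product remains $\gamma_2L$. It also keeps the coefficient of $M_x$ free of $\kappa$, as Eq.~(\ref{eq:gao}) requires.

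Second, in the $\ell_2$ norm over time, a recursion that contracts by $1-\tau$ amplifies its input by at most $1/\tau$ (Lemma~\ref{lem:filter}). This one fact handles the stored gradients, the tracker, the consensus error and the dual error. The estimator is examined only once (Lemma~\ref{lem:estimator}), because the network argument needs only the size of its error (Lemma~\ref{lem:network}).

Third, the dual gradient vanishes at $\by^*$, so the dual step is bounded by errors that are already under control. We can therefore use the textbook contraction of gradient ascent in place of the refined ascent inequality, with a negative $\|\bar\bu_t\|^2$ term, used in \cite{gao}. One linear inequality, Eq.~(\ref{eq:loop}), then closes the argument.

\section{Counterexamples}\label{sec:examples}
We show that Eq.~(\ref{eq:gao}) fails if either unstated hypothesis is omitted. In both examples $x$ and $y$ are scalars, $L=2$, $\mu=1$ and $\lambda=0$. We take $y_0=0$, and $y$ then stays at $0$. Fix any step sizes allowed in \cite{gao}, and recall that $\alpha=\eta\gamma_1$.

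\subsection{Heterogeneous Data}
Let $K=2$, $w_{kj}=1/2$ and $x_0=0$. For all $i$, let
\[
f_i^{(1)}=x^2+x-y^2/2,\qquad f_i^{(2)}=-x-y^2/2 .
\]
Then $\Phi(x)=x^2/2$, and the right side of Eq.~(\ref{eq:gao}) is $30\theta/T$. The first estimates $v_0=(1,-1)$ are exact, and $x_1=(-\alpha,\alpha)$. Eq.~(\ref{eq:v}) gives $\E v_1=(1-2\alpha,-1)$, so $\E\bar x_2=\alpha^2$. Thus $\mathcal R_T\ge\alpha^4/T$ for $T\ge3$, and Eq.~(\ref{eq:gao}) fails whenever $\theta<\alpha^4/30$. This includes $s_0=n$ with $s_1=\sqrt n$.

\subsection{Small Batches}
Let $K=1$, so that $\zeta=0$. Take $n$ even, $s_0=n$, $s_1=1$ and $x_0=1$. Let $f_i=(c_ix^2-y^2)/2$, where $c_i=\alpha/4\pm1$ and each sign occurs $n/2$ times. Then $\Phi(x)=\alpha x^2/8$, and Eq.~(\ref{eq:gao}) would give $\sum_t\E x_t^2\le4/\alpha^2$. Since $\alpha v_t=x_t-x_{t+1}$, this would bound $\E v_t^2$ uniformly in $n$ and $t$.

Up to any fixed time, all variables are bounded uniformly in $n$ and in the samples. Writing $\mathcal S_t=\{i_t\}$, Eq.~(\ref{eq:v}) therefore reads $v_t=(1-\alpha c_{i_t})v_{t-1}+O(1/n)$, with $v_0=\alpha/4$. Since $\E(1-\alpha c_{i_t})^2=(1+\alpha^2/4)^2$, we get
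\[
\lim_{n\to\infty}\E v_t^2=(\alpha/4)^2(1+\alpha^2/4)^{2t}.
\]
This is unbounded in $t$, so Eq.~(\ref{eq:gao}) fails for some $n$ and $T$.

\section{Conclusion}
The convergence theorem for DSGDA follows from bounds on errors accumulated over the run, with no auxiliary potential function. The argument keeps the original step sizes and constants, and it shows where the batch size and the initial heterogeneity enter.

\appendix
\section{Supplementary Materials}\label{app}

We use three standard facts.
\begin{itemize}
\item[(F1)] The map $\by^*$ is $\kappa$-Lipschitz, $\nabla\Phi(\bx)=\nabla_\bx F(\bx,\by^*(\bx))$, and $\nabla\Phi$ is $2\kappa L$-Lipschitz; see \cite[Lemma~4.3]{lin}. This follows from Danskin's theorem and $\mu\|\by^*(\bx')-\by^*(\bx)\|\le\|\nabla_\by F(\bx',\by^*(\bx))\|\le L\|\bx'-\bx\|$.
\item[(F2)] For $0<\beta\le1/L$, the map $\by\mapsto\by+\beta\nabla_\by F(\bx,\by)$ is $(1-\beta\mu)$-Lipschitz. Indeed, it is the gradient of a convex function $\psi$ for which $\frac{1-\beta\mu}2\|\by\|^2-\psi$ is also convex \cite[Theorem~2.1.5]{nesterov}.
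\item[(F3)] The mean of a uniformly random $s$-subset of vectors $\bc_1,\dots,\bc_n$ is unbiased. Its variance is at most $\frac{n-s}{s(n-1)}\cdot\frac1n\sum_i\|\bc_i\|^2$ \cite[Chapter~2]{cochran}. The first factor, read as $0$ if $n=1$, is at most $\min\{\frac1s,\frac{2(n-s)}{ns}\}$.
\end{itemize}

\paragraph{Norms.}
For a random family $\bc$, let $|\bc|^2$ be the expected squared Euclidean norm, averaged over whichever of the indices $k$ and $i$ the family carries. For a sequence of families, let
\[
\nn{\bc}=\Big(\sum_{t=0}^{T-1}|\bc_t|^2\Big)^{1/2}.
\]
Both are $L^2$ norms. They are finite for all our variables, because a run has finitely many outcomes. We have $|\bar\bc|\le|\bc|$, $|\tilde\bc|\le|\bc|$ and $|W\tilde\bc|\le\lambda|\tilde\bc|$.

\paragraph{Weighted variables.}
Put $G_i^{(k)}=(\nabla_\bx f_i^{(k)},\kappa\nabla_\by f_i^{(k)})$, and define $G^{(k)}$ and $G$ in the same way from $f^{(k)}$ and $F$. These maps are $\kappa L$-Lipschitz. With $\bp=(\bv,\kappa\bu)$, $\bq=(\ba,\kappa\bb)$ and $\Gamma=\operatorname{diag}(-\gamma_1I,\frac{\gamma_2}{\kappa}I)$, Eq.~(\ref{eq:update}) becomes
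\begin{equation}\label{eq:stacked}
\bq_t=W\bq_{t-1}+\bp_t-\bp_{t-1},\qquad
\bz_{t+1}-\bz_t=\eta\big((W-I)\tilde\bz_t+\Gamma\tilde\bq_t+\Gamma\bar\bp_t\big),
\end{equation}
and Eq.~(\ref{eq:steps}) gives $\kappa L\|\Gamma\|=\gamma_2L\le(1-\lambda)^2/760$. Define the local error and the scaled step by
\[
\be_t^{(k)}=\bp_t^{(k)}-G^{(k)}(\bz_t^{(k)}),\qquad \bd_t=\frac{\kappa L}{\eta}(\bz_{t+1}-\bz_t),
\]
and let $E=\nn{\be}$, $D=\nn{\bd}$ and $\bar D=\nn{\bar\bd}=\kappa L\nn{\Gamma\bar\bp}$. Lemmas~\ref{lem:estimator} and~\ref{lem:network} assume the hypotheses of Theorem~\ref{thm}, except that they do not need $\gamma_2\le\frac1{624\kappa L}$.

\begin{lemma}\label{lem:filter}
Let $0<\tau\le1$. If nonnegative numbers satisfy $r_{t+1}\le(1-\tau)r_t+\varphi_t$ for $0\le t\le T-2$, then
\[
\Big(\sum_{t=0}^{T-1}r_t^2\Big)^{1/2}\le\frac{r_0}{\sqrt\tau}+\frac1\tau\Big(\sum_{t=0}^{T-2}\varphi_t^2\Big)^{1/2}.
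\]
\end{lemma}
\begin{proof}
We have $r_t\le(1-\tau)^tr_0+\sum_{j\ge0}(1-\tau)^j\varphi_{t-1-j}$, where $\varphi$ is zero at negative times. Apply the triangle inequality in $\ell_2$, and use $\sum_j(1-\tau)^{2j}\le\sum_j(1-\tau)^j=1/\tau$.
\end{proof}

\begin{lemma}\label{lem:estimator}
$E\le2\sigma+3D$.
\end{lemma}
\begin{proof}
Write $\rho=\frac{s_1}{2n}\le\frac12$ and suppress the worker index. Let
\[
\mm_{i,t}=G_i(\bz_t)-(\bg_{i,t},\kappa\bh_{i,t}),\qquad \Delta_{i,t}=G_i(\bz_{t+1})-G_i(\bz_t),
\]
so that $|\Delta_t|\le\eta|\bd_t|$. The storage rule and Eq.~(\ref{eq:v}) say that
\begin{align*}
\mm_{i,t+1}&=\mathbf 1_{\{i\notin\mathcal S_{t+1}\}}(\mm_{i,t}+\Delta_{i,t}),\\
\be_{t+1}&=(1-\rho)\be_t+\Big(\frac1{s_1}\sum_{i\in\mathcal S_{t+1}}-\frac1n\sum_{i=1}^n\Big)(\Delta_{i,t}+\rho\mm_{i,t}).
\end{align*}
Here $\be_t$, $\mm_t$ and $\Delta_t$ are determined before $\mathcal S_{t+1}$ is drawn. Each index is missed with probability $1-2\rho\le(1-\rho)^2$, and the sampling term has conditional mean zero. Hence, by (F3),
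\begin{equation}\label{eq:two}
|\mm_{t+1}|\le(1-\rho)|\mm_t|+\eta|\bd_t|,\qquad
|\be_{t+1}|^2\le(1-\rho)^2|\be_t|^2+\frac{(\eta|\bd_t|+\rho|\mm_t|)^2}{s_1}.
\end{equation}
At time $0$, $\mm_{i,0}=\mathbf 1_{\{i\notin\mathcal S_0\}}G_i(\bz_0)$, and $\bp_0$ is the mean of $G_i(\bz_0)$ over $\mathcal S_0$. Therefore
\[
|\mm_0|^2=\frac{n-s_0}{n}(M_x+\kappa^2M_y)\le s_1\sigma^2,\qquad
|\be_0|^2\le\frac{2(n-s_0)}{ns_0}(M_x+\kappa^2M_y)=4\rho\sigma^2 .
\]
Lemma~\ref{lem:filter} gives $\rho\nn{\mm}\le\sqrt{\rho s_1}\,\sigma+\eta D$. Now sum the second inequality of Eq.~(\ref{eq:two}) and divide by $\rho$. Since $\eta^2\le s_1^2/n=2\rho s_1$,
\[
\tfrac32E^2\le(2-\rho)E^2\le4\sigma^2+\frac{(\sqrt{\rho s_1}\,\sigma+2\eta D)^2}{\rho s_1}
\le4\sigma^2+(\sigma+\sqrt8D)^2\le\tfrac32(2\sigma+3D)^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:network}
The errors $E_x=\nn{\bar\bv-\nabla_\bx F(\bar\bz)}$ and $E_y=\kappa\nn{\bar\bu-\nabla_\by F(\bar\bz)}$ satisfy
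\[
E_x+E_y\le3\sigma+\zeta/50+5\bar D .
\]
\end{lemma}
\begin{proof}
The triangle inequality gives $|\bp_{t+1}-\bp_t|\le|\bd_t|+|\be_t|+|\be_{t+1}|$. Subtracting averages in Eq.~(\ref{eq:stacked}), we get
\begin{align*}
|\tilde\bq_{t+1}|&\le\lambda|\tilde\bq_t|+|\bd_t|+|\be_t|+|\be_{t+1}|, & |\tilde\bq_0|&=|\tilde\bp_0|\le\zeta+E,\\
|\tilde\bz_{t+1}|&\le(1-\eta(1-\lambda))|\tilde\bz_t|+\eta|\Gamma\tilde\bq_t|, & |\tilde\bz_0|&=0 .
\end{align*}
By Lemma~\ref{lem:filter}, $\nn{\tilde\bq}\le(\zeta+D+3E)/(1-\lambda)$ and $\nn{\tilde\bz}\le\nn{\Gamma\tilde\bq}/(1-\lambda)$. So $\kappa L\nn{\Gamma\tilde\bq}$ and $\kappa L\nn{\tilde\bz}$ are both at most
\[
N\triangleq(\zeta+D+3E)/760 .
\]
Eq.~(\ref{eq:stacked}) and $\|W-I\|_2\le2$ then give $D\le\bar D+3N$. With Lemma~\ref{lem:estimator},
\[
760N\le\zeta+6\sigma+10D\le\zeta+6\sigma+10\bar D+30N,\qquad\text{so}\qquad 10N\le(\zeta+6\sigma+10\bar D)/73 .
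\]
Finally, $|\bar\bp_t-G(\bar\bz_t)|\le|\be_t|+\kappa L|\tilde\bz_t|$, and hence
\[
E_x+E_y\le\sqrt2\,\nn{\bar\bp-G(\bar\bz)}\le\sqrt2\,(E+N)\le\sqrt2\,(2\sigma+3\bar D+10N)\le3\sigma+\zeta/50+5\bar D .\qedhere
\]
\end{proof}

It remains to analyze the inexact gradient descent ascent iteration in Eq.~(\ref{eq:average}).

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\delta_t=\bar\by_t-\by^*(\bar\bx_t)$, and put
\[
Y=L\nn{\delta},\qquad V=\nn{\bar\bv},\qquad U=\nn{\bar\bu},\qquad Y_0=\frac{L\|\delta_0\|}{\sqrt{\beta\mu}},\qquad R=Y_0+E_x+E_y+\frac V{15}.
\]

\emph{Ascent.} By (F1) and (F2),
\[
|\delta_{t+1}|\le(1-\beta\mu)|\delta_t|+\beta|\bar\bu_t-\nabla_\by F(\bar\bz_t)|+\kappa\alpha|\bar\bv_t| .
\]
Lemma~\ref{lem:filter} and $\kappa^2\alpha/\beta\le1/15$ give $Y\le Y_0+E_y+V/15$, that is, $Y+E_x\le R$.

\emph{Descent.} Since $\Phi$ is $2\kappa L$-smooth and $2\kappa L\alpha\le1/2$,
\[
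\frac2\alpha\big(\Phi(\bar\bx_{t+1})-\Phi(\bar\bx_t)\big)
\le-2\langle\nabla\Phi(\bar\bx_t),\bar\bv_t\rangle+\tfrac12\|\bar\bv_t\|^2
=\|\bar\bv_t-\nabla\Phi(\bar\bx_t)\|^2-\|\nabla\Phi(\bar\bx_t)\|^2-\tfrac12\|\bar\bv_t\|^2 .
\]
By (F1), $\nn{\bar\bv-\nabla\Phi(\bar\bx)}\le E_x+Y\le R$. Take expectations, sum over $t$, and add $Y^2\le R^2$:
\begin{equation}\label{eq:descent}
T\mathcal R_T\le\frac{2(\Phi(\bx_0)-\Phi_*)}{\alpha}+2R^2-\frac{V^2}2 .
\end{equation}

\emph{Bounding $R$.} Since $\nabla_\by F$ vanishes at $(\bx,\by^*(\bx))$, we have $U\le Y+E_y\le2R$. The condition $\gamma_2\le\frac1{624\kappa L}$, used only here, yields
\begin{equation}\label{eq:path}
5\bar D\le5\kappa L\gamma_2(V+U)\le\frac{V+2R}{120}.
\end{equation}
Inserting Lemma~\ref{lem:network} and Eq.~(\ref{eq:path}) into the definition of $R$ gives
\begin{equation}\label{eq:loop}
\frac{59}{60}R\le Y_0+3\sigma+\frac\zeta{50}+\frac{3V}{40}.
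\end{equation}
By the Cauchy--Schwarz inequality, the square of the right side is at most
\[
\Big(\frac1{12}+\frac9{25}+\frac1{50}+\frac9{800}\Big)\Big(12Y_0^2+25\sigma^2+\frac{\zeta^2}{50}+\frac{V^2}2\Big).
\]
The first factor is less than $0.48<\frac12(\frac{59}{60})^2$. Hence $2R^2-V^2/2\le12Y_0^2+25\sigma^2+\zeta^2/50$, and Eq.~(\ref{eq:descent}) gives Eq.~(\ref{eq:main}).

If $\zeta=0$ or $\theta\ge1/250$, then $\zeta^2/50\le5\sigma^2$. The last two terms of Eq.~(\ref{eq:main}) then sum to at most $30\theta(M_x+\kappa^2M_y)/T$. This proves Eq.~(\ref{eq:gao}), with $30$ in place of $556$.
\end{proof}

Corollary~\ref{cor:complexity} follows by substitution in Eq.~(\ref{eq:main}), using $\theta\le1$ and $\zeta^2\le M_x+\kappa^2M_y$. The remaining argument is needed only for the improvement to $\kappa^2$.

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
Only Eq.~(\ref{eq:path}) has to be replaced. Following \cite{yang,dream}, let $H_t=\Phi(\bar\bx_t)-F(\bar\bz_t)\ge0$. Smoothness and (F1) give $H_0\le\frac L2\|\delta_0\|^2$ and
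\[
H_{t+1}-H_t\le\alpha L\|\delta_t\|\|\bar\bv_t\|+\frac{3\kappa L\alpha^2}2\|\bar\bv_t\|^2+\frac\beta2\|\bar\bu_t-\nabla_\by F(\bar\bz_t)\|^2-\frac\beta2(1-\beta L)\|\bar\bu_t\|^2 .
\]
Take expectations, sum over $t$, and multiply by $2\kappa^2/\beta$. Since $\beta L\le1/4$ and $\kappa L\alpha\le1/45$,
\[
\tfrac34\kappa^2U^2\le\kappa Y_0^2+\tfrac2{15}YV+(V/15)^2+E_y^2\le\kappa Y_0^2+3R^2 .
\]
Thus $\kappa U\le2\sqrt\kappa\,Y_0+2R$, and
\[
5\bar D\le5\gamma_2L(V+\kappa U)\le\frac{V+2R}{120}+10\gamma_2L\sqrt\kappa\,Y_0 .
\]
So Eq.~(\ref{eq:loop}) holds with $(1+10\gamma_2L\sqrt\kappa)Y_0$ in place of $Y_0$ on its right side, and the proof ends as before. With the stated step sizes, every term of the resulting bound is $O(\frac{\kappa^2}{(1-\lambda)^2T})$.
\end{proof}

\end{document}
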